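# Active Ranking at the Information Limit with Multiway Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected cost of learning a ranking of $n$ items from questions about $k$ items at a time. The prior over rankings is arbitrary, different kinds of questions have different costs, and answers may be noisy, provided exact pairwise comparisons are available at some price. If the prior has entropy $H$ and the lowest cost per bit of capacity is $\rho$, we show that the optimal cost lies between $\rho H$ and $(1+\epsilon)\rho H+O_\epsilon(n\log\log n)$. This extends Fredman's theorem from pairs to lists. The additive term is linear for pairs, but we prove that $n\log\log n$ is necessary for lists. We also give a deterministic polynomial time algorithm that sorts with $(1+o(1))\log n!/\log k!$ calls to a $k$-sorter, which is optimal for every fixed $k$.

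## 1 Motivation

Suppose a judge has a strict preference order on $n$ items, and we want to learn it. We may hand her three items at a time, and she returns them in order. There are six possible answers, so we need at least $\log_6 n!$ questions. Are that many nearly enough?

The obvious strategies fall short. If we hand over two items that we have already ranked and one new item, only three answers are possible. If we hand over one ranked item and two unrelated new ones, the six answers cannot be made equally likely. The natural way to balance them is to choose three items about which we know the same thing, and whose positions are independent. Every answer destroys both properties, and we need a supply of about $n\log n$ such triples.

The same difficulty appears in several forms of preference learning.

- **Lists and partial lists.** Annotators of language model outputs are often asked to rank several responses at once [18]. One can instead ask for the best item, the best and the worst, or the top few.
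- **Judges with different costs.** A cheap judge may return a noisy list, while an expensive expert compares two items reliably.
- **Prior knowledge.** A model may supply a distribution over rankings, or restrict the ranking to a hypothesis class. We would like to pay only for the uncertainty that remains.

In each case information theory gives a lower bound. For exact pairwise comparisons this bound is attainable up to $2n$ questions under every prior [11, 17]. For lists, to our knowledge, even the leading constant for the uniform prior was not known for any fixed $k\ge3$. Beigel and Gill [4] left a constant factor gap in 1990. We show that the lower bound is attained in all of the settings above, up to a factor $1+\epsilon$ and an additive term whose order we determine.

## 2 Preliminaries

Logarithms are base two, and $n\ge4$. The target is a total order $\sigma$ of $n$ items, drawn from a known prior $\mu$ with entropy $H(\mu)$.

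A *format* consists of an arity $k\ge2$, a positive cost, and a distribution $P(\cdot\mid\tau)$ on a finite answer set for each of the $k!$ orders $\tau$. To ask a question, the learner names a tuple of $k$ distinct items. The answer is drawn afresh from $P(\cdot\mid\tau)$, where $\tau$ is their relative order under $\sigma$.

Let $\bar P=\frac1{k!}\sum_\tau P(\cdot\mid\tau)$. The format is *balanced* with *capacity* $\kappa>0$ if
$$\mathrm{KL}\big(P(\cdot\mid\tau)\,\|\,\bar P\big)=\kappa\qquad\text{for every }\tau .$$
This equality across $\tau$ holds whenever permuting the tuple merely relabels the answers, as with Mallows noise around the true list. A noiseless format with $A\ge2$ answers is balanced when each answer arises from $k!/A$ orders, and then $\kappa=\log A$. Examples are the full list ($A=k!$), the best item ($A=k$), the best and worst items ($A=k(k-1)$), and the top $t$ items in order ($A=k!/(k-t)!$).

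A *menu* is a finite set of balanced formats that includes the noiseless pairwise *comparison*, at any positive cost. A noiseless full list can itself serve as a comparison. Let $\rho$ be the smallest ratio of cost to capacity on the menu. Constants hidden by $O(\cdot)$ depend only on the menu.

A learner chooses questions adaptively and must stop and output $\sigma$ with probability one. Let $\mathrm{OPT}(\mu)$ be the infimum of the expected cost over all learners.

**Lemma 1.** $\mathrm{OPT}(\mu)\ge\rho H(\mu)$.

*Proof.* Given the past and the learner's random bits, the next answer has mutual information with $\sigma$ at most $\mathbb E\,\mathrm{KL}(P(\cdot\mid\tau)\|\bar P)=\kappa$. The transcript determines $\sigma$. By the chain rule, $H(\mu)$ is at most the expected sum of the capacities of the questions asked. Each capacity is at most the corresponding cost divided by $\rho$. ∎

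The result we extend is due to Fredman, and in its average-case form to Moran and Yehudayoff.

**Theorem 1** ([11, 17]). *A ranking from a known class $\Gamma$ can be identified with $\log|\Gamma|+2n$ comparisons. A ranking drawn from $\mu$ can be identified with $H(\mu)+2n$ comparisons in expectation.*

The proof inserts one item at a time into a sorted list. A question about one new item and $k-1$ sorted items yields at most $\log k$ bits, so we must work on many items together.

In Sections 3 and 4 we scale costs so that $\rho=1$, and fix a format attaining $\rho$. A *query* is a question in this format. It has arity $k$ and costs $\kappa$. A comparison costs $O(1)$.

## 3 Prior Dependent Bound

**Theorem 2.** *For every menu there is a constant $C$ such that, for all $n$, all priors $\mu$ and all $\epsilon\in(0,1]$,*
$$\rho H(\mu)\ \le\ \mathrm{OPT}(\mu)\ \le\ (1+\epsilon)\rho H(\mu)+C\epsilon^{-3}\,n\log\log n .$$

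In particular, $\mathrm{OPT}(\mu)=(1+o(1))\rho H(\mu)$ whenever $H(\mu)$ grows faster than $n\log\log n$.

The proof has three parts. We first place many items into a few buckets, at a cost governed by a product distribution. We then iterate this to place items into a long sorted list. Finally, we show that if items are inserted in random groups, treating each group as independent loses only $O(n)$ bits in total.

### Placing items into buckets

Suppose $K-1$ *pivot* items have a known order, where $K\ge2$. They define $K$ ordered buckets. Let $X$ be a set of $m$ other items, and let $b^*_x$ be the unknown bucket of $x\in X$. For each $x$ we are given a distribution $p_x$ on $[K]$ with $p_x(b_x^*)>0$. The ranking is fixed here, and we do not assume that $b^*$ is drawn from these distributions. We aim for a cost close to
$$I=\sum_{x\in X}\log\frac1{p_x(b^*_x)} .$$

Let $r$ be an integer parameter, and put
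$$\eta=3k^2k!/r,\qquad D=r\lceil\log K\rceil .$$
We assume $r\ge r_0$, where the constant $r_0$ is large enough that $\eta\le\kappa/4$.

The algorithm keeps weights $w_x(b)$, initially $p_x(b)$. When comparisons establish the bucket of $x$, we call $x$ *resolved* and set its weights on all other buckets to zero.

A query $q$ with answer $a$ contributes a factor
$$\phi_q(\mathbf b)=\max_\tau\frac{P(a\mid\tau)}{\bar P(a)}\in[0,k!],\qquad \mathbf b\in[K]^X .$$
The maximum is over those orders $\tau$ of the queried items in which items that $\mathbf b$ assigns to lower buckets come first. Define
$$W(\mathbf b)=\prod_x w_x(b_x)\prod_q\phi_q(\mathbf b),\qquad Z=\sum_{\mathbf b}W(\mathbf b).$$
Let $\nu_x$ be the marginal of $b_x$ under $W/Z$, and let $F_x$ be its distribution function. The *signature* of $x$ lists, for $j=1,\dots,r-1$, the least $b$ with $F_x(b)\ge j/r$. There are at most $K^r$ signatures. Items $x,y$ with the same signature satisfy $\max_b|F_x(b)-F_y(b)|\le1/r$.

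Call two unresolved items *adjacent* if they have appeared in a common query. The unresolved items in any factor belong to one connected component of this graph. Different components are therefore independent under $W/Z$.

The *degree* of an item is the number of queries in which it has appeared. The *leader* of a component is an item of largest degree in it, with ties broken by index.

> **Algorithm 1: Bucket placement**
>
> While some item is unresolved, perform the first applicable step.
>
> 1. If an unresolved item has degree $D$, resolve it by binary search on the pivots.
> 2. If $\nu_x(b)>1/r$ for some unresolved $x$ and bucket $b$:
>    - if $w_x(b)$ has been halved fewer than $r^2$ times, halve it;
>    - otherwise *test* whether $x$ lies in $b$, using at most two comparisons. If it does, $x$ is resolved. If not, set $w_x(b)=0$.
> 3. If the leaders of $k$ different components have the same degree and signature, query them.
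> 4. Otherwise, resolve all remaining items by binary search.

The algorithm stops after at most $r^2mK$ halvings, $mK$ tests and $mD$ queries. Its output is always correct, because only comparisons resolve items.

Every query joins different components, so the incidence graph between queries and unresolved items is a forest. Dynamic programming on this forest computes the marginals. The algorithm therefore uses $\mathrm{poly}(m,K,r)$ arithmetic operations.

We first show that components stay small, which keeps independent items available.

**Lemma 2.** *At all times, a connected set of unresolved items with largest degree $\ell$ has at most $k^\ell$ members.*

*Proof.* This holds initially and is preserved when an item is resolved. Consider a query on leaders of degree $\ell$, and a set $S$ that is connected afterwards.

If $S$ lies in one old component, then it was connected before, and its degrees have not decreased. Otherwise $S$ contains a queried item, which now has degree $\ell+1$. Moreover, $S$ lies in the union of $k$ old components, each of size at most $k^\ell$. ∎

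Next we show that no answer can increase $Z$ by much. For a noiseless format, this says that the answers are almost equally likely.

**Lemma 3.** *Whatever its answer, a query in step 3 multiplies $Z$ by at most $1+\eta$.*

*Proof.* Let $\nu_1,\dots,\nu_k$ be the marginals of the queried items, and let $\phi$ be the new factor. By independence, $Z$ is multiplied by the mean of $\phi$ under $\nu_1\times\dots\times\nu_k$.

Fix all coordinates except the $i$th. Then $\phi$ depends on $b_i$ only through whether it is below, equal to, or above each other coordinate. It thus changes value at most $2(k-1)$ times as $b_i$ increases. Summation by parts gives
$$\big|\mathbb E_{\nu_i}\phi-\mathbb E_{\nu_1}\phi\big|=\Big|\sum_{b<K}\big(F_i(b)-F_1(b)\big)\big(\phi(b)-\phi(b+1)\big)\Big|\le\frac{2(k-1)k!}{r}.$$
Replacing $\nu_2,\dots,\nu_k$ by $\nu_1$ therefore changes the mean by at most $2k^2k!/r$.

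Since step 2 did not apply, the collision probability $\sum_b\nu_1(b)^2$ is at most $1/r$. Outcomes in which two coordinates coincide thus contribute at most $\binom k2k!/r$ to the mean under $\nu_1^k$. When all coordinates differ, their order $\tau$ is uniform by symmetry, and the average of $P(a\mid\tau)/\bar P(a)$ over $\tau$ is one. Adding these bounds proves the lemma. ∎

**Lemma 4.** *There is a constant $C_0\ge1$ such that, for every ranking, the expected cost of Algorithm 1 is at most*
$$(1+C_0/r)\,I+C_0r^2m+K^{C_0r}.$$
*The expectation is over the answer noise only.*

*Proof.* Let $Q$ be the number of queries and $V$ the number of halvings. Put
$$J=I+r^2m,\qquad \Lambda=\sum_q\log\frac{P(a_q\mid\tau_q)}{\bar P(a_q)},$$
where $\tau_q$ is the true order of the items in query $q$ and $a_q$ is its answer. Each term of $\Lambda$ has conditional mean $\kappa$, and $Q$ is bounded. Hence $\mathbb E\Lambda=\kappa\,\mathbb EQ$.

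The weight $w_x(b_x^*)$ is never set to zero and is halved at most $r^2$ times. Also, $\tau_q$ is one of the orders in the maximum defining $\phi_q(b^*)$. So at termination,
$$Z\ge W(b^*)\ge2^{\Lambda-J}.$$

Initially $Z=1$. A query multiplies $Z$ by at most $1+\eta\le2^{2\eta}$. A halving multiplies it by at most $1-\frac1{2r}\le2^{-1/(2r)}$. No other operation increases it. Thus $\Lambda-J\le2\eta Q-V/(2r)$, and taking expectations gives
$$(\kappa-2\eta)\,\mathbb EQ+\frac{\mathbb EV}{2r}\le J. \tag{1}$$
Since $2\eta\le\kappa/2$, the expected cost of the queries is $\kappa\,\mathbb EQ\le(1+O(1/r))J$.

It remains to count comparisons.

*Step 1.* The degrees sum to $kQ$, so at most $kQ/D$ items reach degree $D$. Each takes at most $\lceil\log K\rceil$ comparisons. The expected total is at most $k\,\mathbb EQ/r=O(J/r)$.

*Step 2.* A pair $(x,b)$ is tested at most once, and only after $r^2$ halvings. By (1), the expected number of tests is at most $\mathbb EV/r^2\le2J/r$.

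*Step 4.* Steps 1 and 3 did not apply, so there are at most $(k-1)DK^r$ components. By Lemma 2, each has at most $k^D$ items. Since $D\le2r\log K$, resolving them takes $K^{O(r)}$ comparisons.

The total is $(1+O(1/r))J+K^{O(r)}$. ∎

### Placing items into a long list

The term $K^{C_0r}$ limits the number of buckets in one call, so we refine positions in stages. Put $g=4C_0r$ and define
$$h_0=\lceil\log n\rceil,\qquad d_i=\lfloor h_i/g\rfloor,\qquad h_{i+1}=h_i-d_i. \tag{2}$$
While $h_i\ge g$, we have $d_i\ge h_i/(2g)$. Hence $h_i$ falls below $g$ within $O(r\log\log n)$ steps.

A sorted list of $t$ items has $t+1$ *slots* in which another item may lie.

**Lemma 5.** *Suppose we have a sorted list with at most $n$ slots and a set $X$ of $m$ other items. Each $x\in X$ has a distribution $p_x$ on slots that is positive at its true slot. Let $I=\sum_x\log(1/p_x(\text{slot of }x))$. All the slots can be found at expected cost*
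$$(1+C_0/r)\,I+O\big(r^3m\log\log n+n/\log n\big).$$

*Proof.* Number the slots within $\{1,\dots,2^{h_0}\}$. Before stage $i$, we know for each item the dyadic interval of length $2^{h_i}$ that contains its slot.

In each such interval, run Algorithm 1 on the items that lie there. The buckets are the subintervals of length $2^{h_{i+1}}$ that contain slots, so there are at most $2^{d_i}$ of them. If there is only one, nothing needs to be done. The distributions are the $p_x$ conditioned on the interval. Continue while $h_i\ge g+2\log h_0$, and then finish each item by binary search.

For each item, the conditional probabilities used in the stages multiply to at least $p_x(\text{slot of }x)$. The first terms in Lemma 4 therefore sum to at most $(1+C_0/r)I$. The second terms sum to $O(r^3m\log\log n)$.

The third terms in stage $i$ sum to at most
$$2^{h_0-h_i}\,2^{C_0rd_i}\le2^{h_0-h_i/2}.$$
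The $h_i$ used are distinct integers exceeding $2\log h_0$, so these bounds sum to $O(2^{h_0}/h_0)=O(n/\log n)$. The final binary searches cost $O(m(r+\log\log n))$. ∎

### Arbitrary priors

List the items in a uniformly random sequence $\mathbf x=(x_1,\dots,x_n)$, independent of $\sigma$. Let $\sigma_t$ be the restriction of $\sigma$ to the first $t$ items, and define
$$e_t=H(\sigma_{t+1}\mid\sigma_t,\mathbf x),\qquad 0\le t<n.$$
Then $e_0=0$ and $\sum_te_t=H(\mu)$.

We use two consequences of symmetry. For every $j>t$, the slot of $x_j$ in $\sigma_t$ has conditional entropy $e_t$ given $(\sigma_t,\mathbf x)$. For distinct $j,j'>t$, the items $x_j$ and $x_{j'}$ share a slot of $\sigma_t$ with probability $2/(t+2)$. This is the probability that two given elements are adjacent in a uniform order of $t+2$ elements.

**Lemma 6.** *Partition $\{0,\dots,n-1\}$ into intervals of length at most $s$, and let $t(j)$ be the first element of the interval containing $j$. Then*
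$$\sum_{j=0}^{n-1}e_{t(j)}\le H(\mu)+2s\ln n .$$

*Proof.* To describe the slot of $x_{t+2}$ in $\sigma_{t+1}$, first give its slot in $\sigma_t$. One more bit is needed only if it shares that slot with $x_{t+1}$. Conditioning does not increase entropy, so
$$e_{t+1}\le e_t+\frac2{t+2}.$$
It follows that $u_t=e_t-\sum_{i<t}2/(i+2)$ is nonincreasing. Also $u_0=0$ and $u_{n-1}\ge-2\ln n$.

If $j$ lies in the interval $[t,t']$, then $e_t-e_j\le u_t-u_j\le u_t-u_{t'}$. Summing over $j$ and over the intervals gives
$$\sum_j(e_{t(j)}-e_j)\le s(u_0-u_{n-1})\le2s\ln n.$$
∎

*Proof of Theorem 2.* The lower bound is Lemma 1. For the upper bound, let $s=\lceil n/\log n\rceil$. Sort the first $s$ items of $\mathbf x$ with $O(n)$ comparisons. For $t=s,2s,\dots$ with $t<n$, insert the next $\min(s,n-t)$ items as follows.

1. For each new item $x$, let $p_x$ be the conditional distribution of its slot given $(\sigma_t,\mathbf x)$.
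2. Find the slots using Lemma 5.
3. Compare every pair of new items that share a slot.

Each new item contributes $e_t$ to the expectation of $I$. Lemma 5 holds for every fixed ranking, so it applies whatever the dependence among the new items. By Lemma 6, the expectations of $I$ over all groups sum to at most $H(\mu)+O(n)$.

The third step takes at most $\binom s2\frac2{t+2}\le s$ comparisons per group in expectation. There are at most $n/s\le\log n$ groups. The total expected cost is therefore
$$(1+C_0/r)H(\mu)+O(r^3n\log\log n).$$
Take $r=\max(r_0,\lceil C_0/\epsilon\rceil)$. Fixing the best sequence $\mathbf x$ makes the learner deterministic. ∎

The learner uses the prior only through the slot distributions $p_x$. Given these, the version with random $\mathbf x$ takes $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations.

Randomization also gives a guarantee for each individual ranking.

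**Corollary 1.** *For every $\mu$ and $\epsilon\in(0,1]$, some randomized learner has expected cost at most*
$$(1+\epsilon)\rho\log\frac1{\mu(\sigma)}+C\epsilon^{-3}n\log\log n$$
*on every $\sigma$ in the support of $\mu$.*

*Proof.* The deterministic learners above ask a number of questions bounded in terms of $n$ and $\epsilon$ alone. Consider the finite game in which one player picks a decision tree of that depth that is correct on the support of $\mu$. The other picks $\sigma$ in the support. The payoff is the expected cost minus $(1+\epsilon)\rho\log(1/\mu(\sigma))$.

Let $\mu'$ have the same support as $\mu$. Since $H(\mu')\le\mathbb E_{\mu'}\log(1/\mu(\sigma))$, Theorem 2 gives a tree whose payoff against $\mu'$ is at most $C\epsilon^{-3}n\log\log n$. By continuity, such a tree exists for every mixed strategy of the second player. The minimax theorem completes the proof. ∎

## 4 Prior Independent Bound

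When all rankings are possible, we need neither randomization nor access to a prior.

**Theorem 3.** *For every menu with rational answer probabilities, there is a deterministic polynomial time learner whose expected cost on every ranking is at most*
$$\rho\log n!+O\big(n(\log n)^{3/4}(\log\log n)^{1/4}\big).$$
*For a noiseless menu this is a worst-case bound.*

The new difficulty is that an adversary could put most items in one bucket. We prevent this by splitting buckets as they fill.

*Proof.* Use the sequence (2). Before stage $i$, the items other than the pivots are divided into buckets of size at most $2^{h_i}$. Initially there is one bucket and there are no pivots.

Suppose $h_i\ge g$, and let $B=2^{h_{i+1}}$. We refine each bucket $Y$ with $|Y|>B$ as follows. Start with one empty sub-bucket, and add the items of $Y$ in batches of size $B$, the last possibly smaller. Place each batch among the current sub-buckets by Algorithm 1, with uniform $p_x$. If there is only one sub-bucket, this costs nothing.

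After each batch, split every sub-bucket with more than $B$ items at its median, which becomes a pivot. Such a sub-bucket has at most $2B$ items, so the split takes $O(B)$ comparisons by linear time selection [5]. Both parts have between $B/2$ and $B$ items.

There are consequently at most $2|Y|/B\le2^{d_i+1}$ sub-buckets, and all splits together cost $O(|Y|)$. There are also at most $2|Y|/B$ batches. The last term of Lemma 4 is at most $B$ per batch, because
$$C_0r(d_i+1)\le2C_0rd_i\le h_i/2\le h_{i+1}.$$
The expected cost of refining $Y$ is thus at most $|Y|\big((1+C_0/r)d_i+O(r^2)\big)$.

Once $h_i<g$, merge sort all buckets with $O(rn)$ comparisons. There are $O(r\log\log n)$ stages, and $\sum_id_i\le\lceil\log n\rceil$. The total is
$$(1+C_0/r)\,n\log n+O(r^3n\log\log n).$$
Take $r=\max\big(r_0,\lceil(\log n/\log\log n)^{1/4}\rceil\big)$, and use $\log n!=n\log n-O(n)$.

All weights are rationals of polynomial length, so the running time is polynomial. For a noiseless menu, nothing in the execution is random. ∎

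## 5 Lower Bound on the Additive Term

Theorem 1 suggests that the additive term in Theorem 2 should be linear. We now show that it cannot be. In this section a question names at most $k$ items, returns their exact order, and costs one. Thus $\rho=1/\log k!$.

**Theorem 4.** *Fix $k\ge7$. For all large $n$ there is a prior $\mu$, uniform on its support, with $H(\mu)=\Theta(n\log\log n)$ and*
$$\mathrm{OPT}(\mu)\ge\frac{H(\mu)}{2(k-1)} .$$
*Consequently, for every sufficiently small fixed $\epsilon>0$,*
$$\mathrm{OPT}(\mu)\ge(1+\epsilon)\rho H(\mu)+\Omega(n\log\log n).$$

The second statement follows from the first because $k!>4^{k-1}$ for $k\ge7$.

In our prior, each item finds its position by a sequence of coin flips. No two items ever choose between the same two alternatives, which prevents the symmetric queries used in Section 3.

We use a theorem of Erdős and Sachs [10]: for $\Delta\ge3$, there is a $\Delta$-regular simple graph with no cycle of length at most $k$ and with at most $4\sum_{i=1}^{k-1}(\Delta-1)^i$ vertices. Such a graph has at most $\Delta^{k+1}$ edges.

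Given $L\ge2$, let $\Delta_0=2^L$. For $j=1,\dots,L$, let $G_j$ be such a graph of degree $\Delta_{j-1}$, and let $\Delta_j$ be its number of edges. Then $\Delta_L\le2^{L(k+1)^L}$.

Define an ordered tree of height $j$ on a set of $\Delta_j$ items recursively. For $j=0$ it is a single leaf. For $j\ge1$, identify the items with the edges of $G_j$, and the children of the root with the vertices of $G_j$. Each child is the root of a tree of height $j-1$ on the $\Delta_{j-1}$ items incident to it.

In the tree of height $L$, each item walks independently from the root to a leaf. At each node, a fair coin selects one of the two endpoints of the item's edge. Every item can reach $2^L$ leaves, and every leaf can be reached by $2^L$ items. So there are exactly $\Delta_L$ leaves. Give each leaf one additional item, its *marker*, which always lies there.

Let $L$ be the largest integer with $2\cdot2^{L(k+1)^L}\le n$. Then $L=\Theta(\log\log n)$. Place $\lfloor n/(2\Delta_L)\rfloor$ independent copies side by side, and make any leftover items extra markers of the first leaf. The number $M$ of walking items is between $n/4$ and $n/2$.

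Rank the items by leaf. Within a leaf, put markers first and otherwise order by index. The ranking determines every coin, since a walking item lies in the leaf of the nearest preceding marker. The resulting prior $\mu$ is uniform on $2^{ML}$ rankings.

We let an oracle expose coins as it needs them. The *current node* of an item is the end of the exposed part of its walk. The current node of a marker is its leaf.

**Lemma 7.** *From any configuration of current nodes, the oracle can determine the order of any set $S$ of at most $k$ items by exposing at most $2(k-1)$ coins in expectation.*

*Proof.* Consider the union of the true root-to-leaf paths of the items in $S$. For an internal node $v$ of this union, let $\beta_v$ be its number of children in the union, minus one. Then $\beta_v\ge0$ and $\sum_v\beta_v\le k-1$.

Process the internal nodes in order of increasing depth. On reaching $v$, let $q$ be the number of items of $S$ currently at $v$. If $q=0$, do nothing. Otherwise these items are $q\le k$ edges of some $G_j$, and so form a forest. Its vertex set $U$ has at least $q+1$ elements. Let $O$ be the set of children of $v$ that already have an item of $S$ at or below them.

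We show that the expected number of coins exposed at $v$ is at most $2\,\mathbb E\beta_v$. Both expectations are conditional on everything exposed so far.

*Case one: $O\ne\emptyset$.* Expose the next coin of all $q$ items. Each vertex of $U\setminus O$ is chosen with probability at least $1/2$, so
$$\mathbb E\beta_v\ge|O|-1+\frac{q+1-|O|}2\ge\frac q2 .$$

*Case two: $O=\emptyset$ and $q=1$.* Expose nothing.

*Case three: $O=\emptyset$ and $q\ge2$.* With degrees taken in the forest,
$$\mathbb E\beta_v\ge\sum_{u\in U}\big(1-2^{-\deg u}\big)-1 .$$
If the forest is not a star, then either $|U|\ge q+2$, or at least two vertices have degree at least two. In both cases the right side is at least $q/2$, and we expose all $q$ coins.

If the forest is a star with center $c$, the right side is $q/2-2^{-q}$. Let $y$ be the item whose other endpoint is nearest to $c$ in the order of the children. Expose the coins of the other $q-1$ items, and expose the coin of $y$ only if one of them moves to $c$. The expected number exposed is $q-2^{1-q}\le2\,\mathbb E\beta_v$.

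If the coin of $y$ remains hidden, all the other items have moved outside the interval of children spanned by its two endpoints. Its order relative to them is then determined.

Summing over $v$ gives the bound $2(k-1)$. It remains to check that the order of $S$ is determined. The order of two items is known if their current nodes are incomparable or are the same leaf. Otherwise, one of them remained at an internal node while the other is at or below that node. This happens only in the star case, where their order is also known. ∎

*Proof of Theorem 4.* Answer every question by Lemma 7. The oracle chooses which coins to expose using only exposed information, so the remaining coins stay independent and fair. The answers are functions of the exposed coins.

A learner that is correct with probability one therefore cannot stop before all $ML$ coins are exposed. Each question exposes at most $2(k-1)$ coins in conditional expectation. Hence
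$$H(\mu)=ML\le2(k-1)\,\mathbb E[\text{number of questions}].$$
∎

## 6 Related Work

| | Questions | Arbitrary prior or class | Upper bound |
|---|---|---|---|
| Fredman [11] | pairs | Y | $\log\lvert\Gamma\rvert+2n$ |
| Moran and Yehudayoff [17] | pairs | Y | $H+2n$ |
| Sergeev [21] | pairs | N | $\log n!+o(n)$ |
| $k$-way merge sort | best of $k$ | N | $n\lceil\log_kn\rceil$ |
| Beigel and Gill [4] | full lists | N | $4n\log n/(k\log k)$, to first order |
| Theorem 3 | any menu | N | $(1+o(1))\rho\log n!$ |
| Theorem 2 | any menu | Y | $(1+\epsilon)\rho H+O(\epsilon^{-3}n\log\log n)$ |

The table lists the closest results. Sorting with a $k$-sorter was studied by Atallah, Frederickson and Kosaraju [2] and by Beigel and Gill [4]. Their bounds have the right order in $n$ and $k$. Querying $j$ sorted pivots with $k-j$ new items, and recording the slots of the new items, gives at most $(k-j)\log(j+1)$ bits. The best such rate is $(1-o(1))\log k!$ as $k$ grows, but is strictly below $\log k!$ for every $k\ge3$. Emamjomeh-Zadeh and Kempe [9] give bounds with a similar gap for triplet questions about hierarchies, a problem we do not treat.

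For pairwise questions, Cardinal et al. [6] efficiently achieve $(1+\epsilon)\log|\Gamma|+O_\epsilon(n)$ when $\Gamma$ is the set of linear extensions of a partial order. Bai and Coester [3] combine unreliable and exact comparisons. Noisy listwise ranking is studied in [19, 20], with bounds up to constant or logarithmic factors. Gu and Xu [12] show that sorting with only noisy pairwise comparisons costs a constant factor more than the capacity bound. So our assumption that exact comparisons are available cannot simply be dropped.

Cibulka and Kynčl [7] construct classes of size $2^{\Theta(n\log\alpha(n))}$, where $\alpha$ is the inverse Ackermann function, in which no four items appear in all 24 orders. This already forces a slightly superlinear additive term for $k\ge4$. For $k\ge7$, Theorem 4 raises it to the order of our upper bound.

Several ingredients of our proofs have precedents.

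- Dasgupta [8] analyzes active learning by the shrinkage of the version space, treating high collision probability as a separate case. Guillory and Bilmes [13] extend this analysis to multiway questions with costs. Steps 2 and 3 of Algorithm 1 make the same distinction for the marginal of a single item.
- Komlós [15] uses a pigeonhole principle for distributions to find nearly balanced pairs in partial orders.
- Sergeev [21] inserts items in groups to approach the information bound for pairs.
- Reaching channel capacity by updating a posterior with feedback goes back to Horstein [14].
- Lemma 6 adapts the principle that conditioning on random coordinates weakens dependence [16], which is also used for parallel sampling [1].

## 7 Implications

For noiseless lists, Theorem 3 and Lemma 1 give the worst-case number of questions as $(1+o(1))\log n!/\log A$, where $A$ is the number of answers. This covers full lists, top-$t$ lists and best-and-worst feedback, provided a question may also name just two items. The judge of Section 1 needs to answer only $(1+o(1))\log_6n!$ questions.

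For a mixture of judges, the right first-order criterion is cost per bit of capacity, once $H(\mu)\gg n\log\log n$. Suppose the expert's comparison costs $\lambda>\rho$. By the proof of Lemma 1, the excess cost over $\rho H(\mu)$ is at least $\lambda-\rho$ times the expected number of comparisons. Our learner therefore consults the expert only $o(H(\mu))$ times in expectation, and still never errs.

For a hypothesis class $\Gamma$, Corollary 1 gives expected cost $(1+\epsilon)\rho\log|\Gamma|+O_\epsilon(n\log\log n)$ on every target, with no assumption on the structure of $\Gamma$. All of these statements are asymptotic for a fixed menu, and the constants in our proofs are large.

## 8 Open Problems

Theorem 4 needs $k\ge7$. What is the order of the additive term for lists of three to six items, or for best-of-$k$ questions? We also do not know whether the factor $1+\epsilon$ in Theorem 2 can be removed while keeping the additive term $O(n\log\log n)$.

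Corollary 1 uses randomization, while Fredman's theorem does not. A deterministic worst-case version for arbitrary classes would need a replacement for Lemma 6.

Finally, it would be useful to find the leading constant when every available format is noisy. Even for pairs, verifying the final order then has a first-order cost [12]. With lists, a single question may be able to search and verify at the same time.
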